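\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ck}{C_{\rm kan}}
\newcommand{\Cb}{C_{BB}}

\title{A Short Proof of the Benamou--Brenier Formula\\
for Control-Affine Systems on $\Rd$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elamvazhuthi showed that the Kantorovich problem associated with a
control-affine system on $\Rd$ has the same value as its Benamou--Brenier
formulation. We give a short, self-contained proof that uses neither the
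superposition principle nor measurable selection. It rests on one compactness
lemma for trajectories, one separation argument, and the convolution of a
perturbed value function.

The vector fields are assumed continuous with at most linear growth, and the
control set closed and convex. The running cost is continuous, convex in the
control, and bounded below by $\alpha|u|^p+\beta$ with $\alpha>0$ and $p>1$.
The marginals are arbitrary probability measures, and both problems have
minimizers when their value is finite. For compact control sets, the equality
extends to running costs that are unbounded below, under a condition excluding
integrals of the form $\infty-\infty$.
\end{abstract}

\section{Introduction}

Let $\mu_0$ and $\mu_T$ be probability measures on $\Rd$, and let
$\Pi(\mu_0,\mu_T)$ be the set of \emph{plans}, that is, of probability measures
on $\Rd\times\Rd$ with these marginals. The \emph{Kantorovich problem} for a
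cost $c$ is
\begin{equation}\label{eq:kan}
\Ck=\inf_{\gamma\in\Pi(\mu_0,\mu_T)}\int c(x,y)\,d\gamma(x,y).
\end{equation}
The costs considered here come from a control-affine system on $I=[0,T]$,
\begin{equation}\label{eq:sys}
\dot\omega=f(\omega,a),\qquad f(x,u)=f_0(x)+\sum_{i=1}^n u_if_i(x),
\end{equation}
whose control $a$ takes values in a set $U\subseteq\R^n$. For a running cost
$L$, put
\begin{equation}\label{eq:cost}
J(\omega,a)=\int_I L(t,\omega(t),a(t))\,dt,\qquad
c(x,y)=\inf_{\omega(0)=x,\ \omega(T)=y}J(\omega,a),
\end{equation}
where the infimum is over solutions of \eqref{eq:sys} and
$\inf\emptyset=+\infty$. Optimal maps for such costs are studied in
\cite{AL,FR}.

The \emph{Benamou--Brenier problem} \cite{BB} moves the whole distribution with
a feedback law $u(t,x)$:
\begin{equation}\label{eq:bb}
\Cb=\inf_{\mu,u}A(\mu,u),\qquad
A(\mu,u)=\int_I\int_{\Rd}L(t,x,u(t,x))\,d\mu_t(x)\,dt,
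\end{equation}
where $\mu_t$ runs from $\mu_0$ to $\mu_T$ and solves
$\partial_t\mu+\nabla\cdot(f(x,u)\mu)=0$.

This formulation was treated for linear systems in \cite{CGP} and for nonlinear
systems on compact manifolds in \cite{ELLO}. The equality $\Ck=\Cb$ on $\Rd$,
with no hypothesis on controllability or singular minimizers, is the main
theorem of Elamvazhuthi \cite[Theorem 3.10]{E}. There, one inequality comes from
a measurable selection of optimal controls, and minimizers come from a relaxed
problem for Young measures \cite{B}. The other inequality comes from the
superposition principle \cite[Theorem 3.4]{AC}, which holds most of the
difficulty: it decomposes a solution of the continuity equation into integral
curves of a vector field that is only Borel. The later proofs for linear systems
\cite{EJM} and for sub-Riemannian manifolds without abnormal geodesics
\cite{CiGP} also use a superposition principle.

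Our purpose is to prove the theorem without this machinery. We compare both
problems with
\begin{equation}\label{eq:dual}
D=\sup\Big\{\int\psi\,d\mu_T-\int\varphi\,d\mu_0\Big\},
\end{equation}
the supremum being over \emph{dual pairs}: bounded continuous $\varphi,\psi$
with $\psi(y)-\varphi(x)\le c(x,y)$ for all $x,y$. The proof has two halves.
\begin{itemize}
\item If $D<\infty$, the Hahn--Banach theorem gives a random trajectory from
$\mu_0$ to $\mu_T$ of mean cost at most $D$. Its endpoints form a plan and its
mean control is a feedback law, so $\Ck\le D$ and $\Cb\le D$. See Propositions
\ref{prop:feedback} and \ref{prop:sep}.
\item The bound $D\le\Ck$ is immediate. To get $D\le\Cb$, we turn a dual pair
into a smooth subsolution of the Hamilton--Jacobi--Bellman equation and use it
as a test function. See Proposition \ref{prop:sub}.
\end{itemize}
Proposition \ref{prop:sub} is what replaces the superposition principle. If
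trajectories may misread their position by less than $\eps$, then the
convolution of their value function at scale $\eps/2$ is an \emph{exact}
subsolution. The value function need only be measurable, so there are no
Lipschitz or commutator estimates. The pair $(\mu,u)$ is never regularized, and
no differential equation driven by the feedback is solved.

The outcome is Theorem \ref{thm:main}. It assumes the conditions of \cite{E} on
the running cost, together with a lower bound on $L$. That bound is automatic
for coercive costs, and is also used in \cite[proof of Theorem 3.9]{E}. The
moment conditions of \cite{E} and the differentiability of the $f_i$ are not
needed. Theorem \ref{thm:unb} treats the remaining case, compact $U$ and $L$
unbounded below, under a condition that makes the integrals meaningful. We do
not address the results of \cite{E} on convexification and uniqueness.

The individual ideas have a history. Perturbing a control problem before
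mollifying is Krylov's method of shaking the coefficients \cite{K,BJ}, which was
applied to occupation measures in \cite{BGQ}. Duality between control problems
and smooth subsolutions is developed in \cite{FV,V}. Hamilton--Jacobi duality
for dynamic transport appears in \cite{BeBu,GKP} and recently in \cite{L,WR},
and testing a continuity equation with an evolved Kantorovich potential is
familiar from Kuwada's lemma \cite{GKO}. Our separation argument is a standard
route to transport duality on path space; compare \cite{MT}. Lemma
\ref{lem:comp} is Tonelli's direct method, with a special case of the
semicontinuity theorem of \cite{I}. Proposition \ref{prop:feedback} is the usual
averaging argument, as in \cite[Propositions 3.4 and 3.7]{E}. Our contribution
is to combine these ideas so that a single compactness lemma does all the
limiting work on trajectories. Every step is proved below from textbook measure
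theory and functional analysis.

\section{Notation and Assumptions}

We write $\PP(X)$ for the Borel probability measures on a metric space $X$, with
the narrow topology, which is induced by the bounded continuous functions
$C_b(X)$. The letter $C$ denotes constants that may change from line to line.

A pair $(\mu,u)$ is \emph{feasible} for \eqref{eq:bb} if $\mu:I\to\PP(\Rd)$ is
narrowly continuous from $\mu_0$ to $\mu_T$, the map $u:I\times\Rd\to U$ is
Borel, and
\begin{equation}\label{eq:weak}
\int g(T,\cdot)\,d\mu_T-\int g(0,\cdot)\,d\mu_0
=\int_I\int\big[\partial_tg+\partial_xg\cdot f(x,u(t,x))\big]\,d\mu_t\,dt
\end{equation}
for all $g\in C^1_c(I\times\Rd)$.

\begin{assumption}\label{as:L}
\textbf{(Running cost)}
The set $U$ is nonempty, closed and convex. The function
$L:I\times\Rd\times U\to\R$ is continuous, and convex in its last variable. One
of the following holds:
\begin{enumerate}
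\item[(a)] $L(t,x,u)\ge\alpha|u|^p+\beta$ for some $p>1$, $\alpha>0$ and
$\beta\in\R$;
\item[(b)] $U$ is compact. In this case we take $p=2$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:f}
\textbf{(Vector fields)}
Each $f_i$ is continuous, and $|f_i(x)|\le M(1+|x|)$ for some constant $M$.
\end{assumption}

In particular,
\begin{equation}\label{eq:growth}
|f(x,u)|\le C(1+|x|)(1+|u|).
\end{equation}
We fix a point $u_0\in U$.

Let $\mathcal U$ be the closed convex set of $U$-valued functions in
$L^p(I;\R^n)$. A \emph{trajectory} is a pair $(\omega,a)$ solving
\eqref{eq:sys}, with $\omega$ absolutely continuous and $a\in\mathcal U$. The
set $\Omega$ of trajectories is a separable metric space under the uniform
distance between the curves $t\mapsto(\omega(t),\int_0^ta)$. We take $a(t)$ to
be the derivative of $\int_0^ta$ where it exists, and $u_0$ elsewhere. Then
$a(t)$ is a Borel function on $I\times\Omega$ with values in $U$. Put
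$e_t(\omega,a)=\omega(t)$. A measure $P\in\PP(\Omega)$ \emph{joins}
$(e_0)_\#P$ to $(e_T)_\#P$.

We also need trajectories along which $f$ and $L$ are evaluated at a slightly
wrong time and place.

\begin{definition}
An \emph{$\eps$-trajectory} on an interval $[s,t]\subset\R$, $s\le t$, consists
of an absolutely continuous curve $\omega$ in $\Rd$, a $U$-valued $L^p$ function
$a$, and a measurable map $\zeta=(\tau,\xi):[s,t]\to I\times\Rd$, such that
\[
\dot\omega=f(\xi,a)\ \text{ a.e.},\qquad
\sup_{r\in[s,t]}|\zeta(r)-(r,\omega(r))|<\eps .
\]
It \emph{starts} at $(s,\omega(s))$, \emph{ends} at $(t,\omega(t))$, and has
\emph{cost} $\int_s^tL(\zeta,a)\,dr$.
\end{definition}

A trajectory is an $\eps$-trajectory for every $\eps>0$, with
$\zeta(r)=(r,\omega(r))$.

\section{Analysis}

Assumptions \ref{as:L} and \ref{as:f} hold throughout this section.

\subsection{Equivalence of the Static and Dynamic Problems}

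In this subsection $L$ is bounded below, so that (a) holds in both cases of
Assumption \ref{as:L}. Subtracting $\beta$ from $L$ lowers $c$, $\Ck$, $\Cb$ and
$D$ by $\beta T$. We may therefore assume that
\begin{equation}\label{eq:coer}
L(t,x,u)\ge\alpha|u|^p\ge0 .
\end{equation}

\begin{lemma}\label{lem:comp}
\textbf{(Compactness of trajectories)}
Let $(\omega_k,a_k,\zeta_k)$ be $\eps_k$-trajectories on $[s_k,t_k]$, where
$\eps_k\to0$, $s_k\to0$ and $t_k\to T$. Suppose that their costs $J_k$ and their
endpoints $\omega_k(t_k)$ are bounded. Reparametrize them affinely by $I$. Then
there is $(\omega,a)\in\Omega$ such that, along a subsequence,
\[
\omega_k\to\omega\ \text{uniformly},\qquad
a_k\rightharpoonup a\ \text{in }L^p,\qquad
J(\omega,a)\le\liminf J_k .
\]
\end{lemma}

\begin{proof}
Put $\lambda_k=(t_k-s_k)/T\to1$. After reparametrization,
\[
\dot\omega_k=\lambda_kf(\xi_k,a_k),\qquad
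J_k=\lambda_k\int_IL(\zeta_k,a_k)\,dt,
\]
and $\zeta_k(t)-(t,\omega_k(t))\to0$ uniformly. By \eqref{eq:coer}, $a_k$ is
bounded in $L^p$. By \eqref{eq:growth} and Gronwall's inequality, $\omega_k$ is
uniformly bounded, and so $\dot\omega_k$ is bounded in $L^p$. Hence a
subsequence has $\omega_k\to\omega$ uniformly and
$a_k\rightharpoonup a\in\mathcal U$. Then $\zeta_k$ converges uniformly to
$\zeta(t)=(t,\omega(t))$. As $f$ is affine in the control, the integral form of
the equation passes to the limit, and $(\omega,a)\in\Omega$.

Since $L$ is uniformly continuous on compact sets, we can choose $N_k\to\infty$
so slowly that
\[
\sup\big\{|L(\zeta_k(t),u)-L(\zeta(t),u)|:\ t\in I,\ u\in U,\ |u|\le N_k\big\}
\to0 .
\]
Let $b_k$ equal $u_0$ on the set $\{|a_k|>N_k\}$, and $a_k$ elsewhere. The
measure of that set tends to zero. Thus $b_k\rightharpoonup a$ in $L^p$ and,
because $L\ge0$,
\[
\int_IL(\zeta,b_k)\,dt\le J_k+o(1).
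\]
The functional $b\mapsto\int_IL(\zeta,b)\,dt$ is convex on $\mathcal U$, and
lower semicontinuous in norm by Fatou's lemma. It is therefore weakly lower
semicontinuous, which gives the last assertion.
\end{proof}

Weak convergence in $L^p$ implies uniform convergence of primitives. Applied to
true trajectories, the lemma therefore shows that $J$ and $c$ are lower
semicontinuous, and that the sets
\[
\Omega_R=\{(\omega,a)\in\Omega:\ J(\omega,a)\le R,\ |\omega(T)|\le R\}
\]
are compact.

Next we observe that a random trajectory gives a competitor for each problem.

\begin{proposition}\label{prop:feedback}
\textbf{(Random trajectories to plans and feedback laws)}
Let $P\in\PP(\Omega)$ join $\mu_0$ to $\mu_T$, with $\int J\,dP<\infty$. Then
there are a plan $\gamma$ and a feasible pair $(\mu,u)$ with
\[
\int c\,d\gamma\le\int J\,dP,\qquad A(\mu,u)\le\int J\,dP .
\]
\end{proposition}

\begin{proof}
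Take $\gamma=(e_0,e_T)_\#P$. The first bound follows from the definition of $c$.

The curve $\mu_t=(e_t)_\#P$ is narrowly continuous. Let $K$ be the image of
$dt\otimes P$ under $(t,\omega,a)\mapsto(t,\omega(t),a(t))$, and disintegrate it
as $dK=dK_{t,x}(v)\,d\mu_t(x)\,dt$. By \eqref{eq:coer},
$\int|v|\,dK<\infty$. So the mean
\[
u(t,x)=\int_Uv\,dK_{t,x}(v)
\]
exists almost everywhere, and it lies in the closed convex set $U$. Put $u=u_0$
on the exceptional set. For $g\in C^1_c(I\times\Rd)$, the chain rule along each
trajectory gives
\[
\int g(T,\cdot)\,d\mu_T-\int g(0,\cdot)\,d\mu_0
=\int\big[\partial_tg+\partial_xg\cdot f(x,v)\big]\,dK .
\]
The integrand is affine in $v$, so this is \eqref{eq:weak}. Finally, Jensen's
inequality gives $A(\mu,u)\le\int L\,dK=\int J\,dP$.
\end{proof}

The random trajectory that we need is found by separation.

\begin{proposition}\label{prop:sep}
\textbf{(A random trajectory of cost at most $D$)}
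If $D<\infty$, then some $P\in\PP(\Omega)$ joins $\mu_0$ to $\mu_T$ and
satisfies $\int J\,dP\le D$.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the convex set of triples
\[
\big((e_0)_\#P,\ (e_T)_\#P,\ r\big),\qquad
P\in\PP(\Omega),\quad \int J\,dP\le r<\infty .
\]
It is nonempty, since the constant control $u_0$ has a trajectory. We must show
that $(\mu_0,\mu_T,D)\in\mathcal C$.

First, $\mathcal C$ is closed in the metrizable space $\PP(\Rd)^2\times\R$.
Indeed, if the triples given by $(P_k,r_k)$ converge, then the measures
$(e_T)_\#P_k$ are tight, and
\[
P_k(\Omega\setminus\Omega_R)\le r_k/R+P_k(|\omega(T)|>R)
\]
tends to zero as $R\to\infty$, uniformly in $k$. By Prokhorov's theorem, a tight
sequence on any metric space has a narrowly convergent subsequence
\cite[Theorem 5.1]{Bi}. Its limit $P$ has the limiting end laws, and
$\int J\,dP\le\lim r_k$ because $J$ is nonnegative and lower semicontinuous.

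Now $\PP(\Rd)$ is closed in the locally convex space of finite signed measures
with the topology induced by $C_b(\Rd)$. If $(\mu_0,\mu_T,D)\notin\mathcal C$,
the Hahn--Banach theorem gives $\varphi,\psi\in C_b(\Rd)$ and $\lambda\in\R$
such that
\[
\int\psi\,d\nu_T-\int\varphi\,d\nu_0-\lambda r\ \le\ 0\ <\
\int\psi\,d\mu_T-\int\varphi\,d\mu_0-\lambda D
\]
for all $(\nu_0,\nu_T,r)\in\mathcal C$. Here the separating constant has been
absorbed into $\psi$. Letting $r\to\infty$ shows that $\lambda\ge0$. Since
$r\ge0$ on $\mathcal C$, both inequalities survive a small increase of
$\lambda$, so after rescaling we may take $\lambda=1$. For Dirac masses $P$, the
left inequality says that $(\varphi,\psi)$ is a dual pair. The right inequality
then contradicts the definition of $D$.
\end{proof}

The following construction connects dual pairs with the continuity equation.

\begin{proposition}\label{prop:sub}
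\textbf{(Dual pairs to smooth subsolutions)}
Let $(\varphi,\psi)$ be a dual pair with $|\varphi|,|\psi|\le B$. There are
smooth functions $W_\eps:\R^{1+d}\to[-B,B]$, $\eps>0$, such that
\begin{equation}\label{eq:hjb}
\partial_tW_\eps(t,x)+\partial_xW_\eps(t,x)\cdot f(x,u)\le L(t,x,u)
\quad\text{on }I\times\Rd\times U,
\end{equation}
and, for all $x,y\in\Rd$,
\begin{equation}\label{eq:ends}
\limsup_{\eps\to0}W_\eps(0,x)\le\varphi(x),\qquad
\liminf_{\eps\to0}W_\eps(T,y)\ge\psi(y).
\end{equation}
\end{proposition}

\begin{proof}
For $z\in\R^{1+d}$ define
\[
V_\eps(z)=\min\Big\{B,\ \inf\big[\varphi(\omega(s))+\text{cost}\big]\Big\},
\]
where the infimum is over $\eps$-trajectories that start at a time $s$ with
$|s|<\eps$ and end at $z$. Then $|V_\eps|\le B$. The constraints involving
$\eps$ are strict. So a small translation of the graph of $\omega$ in
$\R^{1+d}$, with the values of $a$ and $\zeta$ unchanged, is again admissible
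and has the same cost. As $\varphi$ is continuous, $V_\eps$ is upper
semicontinuous, and hence Borel. Set
\[
W_\eps=V_\eps*\kappa_\eps,
\]
where $\kappa_\eps$ is a smooth probability density supported in the ball of
radius $\eps/2$ about the origin of $\R^{1+d}$.

To prove \eqref{eq:hjb}, fix $z=(t,x)\in I\times\Rd$ and $u\in U$, and put
$v=(1,f(x,u))$. Let $|z'-z|\le\eps/2$ and $0<h|v|<\eps/2$. Any $\eps$-trajectory
ending at $z'$ can be prolonged along the segment from $z'$ to $z'+hv$, with
$\zeta\equiv z$ and $a\equiv u$ on the new piece. Therefore
\[
V_\eps(z'+hv)\le V_\eps(z')+hL(z,u).
\]
The truncation at $B$ respects this inequality because $L\ge0$. Averaging over
$z'$ gives $W_\eps(z+hv)\le W_\eps(z)+hL(z,u)$, and $h\to0$ gives
\eqref{eq:hjb}.

If $|s|<\eps$, the $\eps$-trajectory consisting of the single point $(s,x')$,
with $\zeta=(0,x')$, shows that $V_\eps(s,x')\le\varphi(x')$. This proves the
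first half of \eqref{eq:ends}.

If the second half fails, there are $r<\psi(y)$ and $\eps_k\to0$ with
$W_{\eps_k}(T,y)<r$. Then $V_{\eps_k}(z_k)<r<B$ at some points $z_k\to(T,y)$. So
there are $\eps_k$-trajectories, starting at times $s_k\to0$ and ending at
$z_k$, with $\varphi(\omega_k(s_k))+J_k<r$. Lemma \ref{lem:comp} yields
$(\omega,a)\in\Omega$ with $\omega(T)=y$ and
\[
\varphi(\omega(0))+J(\omega,a)\le r<\psi(y).
\]
This is impossible for a dual pair.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\textbf{(Equality of the Kantorovich and Benamou--Brenier values)}
Let Assumptions \ref{as:L} and \ref{as:f} hold, and let $L$ be bounded below, as
it always is in case (a). Then, for all $\mu_0,\mu_T\in\PP(\Rd)$,
\[
\Ck=\Cb=D .
\]
If this value is finite, the infima in \eqref{eq:kan} and \eqref{eq:bb} are
attained.
\end{theorem}

\begin{proof}
Integrating $\psi(y)-\varphi(x)\le c(x,y)$ against a plan gives $D\le\Ck$.

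To prove $D\le\Cb$, take a dual pair $(\varphi,\psi)$ and a feasible pair
$(\mu,u)$ with $A(\mu,u)<\infty$. By \eqref{eq:coer}, $|u|$ is integrable for
$d\mu_t\,dt$. Choose a smooth $\chi:\Rd\to[0,1]$ equal to $1$ on $\{|x|\le1\}$
and to $0$ on $\{|x|\ge2\}$. For $R\ge1$, let $g(t,x)=\chi(x/R)W_\eps(t,x)$,
with $W_\eps$ from Proposition \ref{prop:sub}. By \eqref{eq:hjb},
\eqref{eq:growth} and $L\ge0$,
\[
\partial_tg+\partial_xg\cdot f(x,u)\le
L(t,x,u)+C(1+|u|)\mathbf 1_{\{|x|\ge R\}},
\]
with $C$ independent of $R$. Insert $g$ in \eqref{eq:weak} and let $R\to\infty$.
Dominated convergence gives
\[
\int W_\eps(T,\cdot)\,d\mu_T-\int W_\eps(0,\cdot)\,d\mu_0\le A(\mu,u).
\]
Since $|W_\eps|\le B$, Fatou's lemma and \eqref{eq:ends} give
$\int\psi\,d\mu_T-\int\varphi\,d\mu_0\le A(\mu,u)$. Hence $D\le\Cb$.

If $D=\infty$, there is nothing more to prove. Otherwise, Propositions
\ref{prop:sep} and \ref{prop:feedback} give a plan and a feasible pair, each of
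cost at most $D$. Both are therefore optimal, and the three values agree.
\end{proof}

\subsection{Compact Control Sets and Costs Unbounded Below}

Case (b) of Assumption \ref{as:L} allows $L$ to be unbounded below, and then the
action may be undefined. For example, take
\[
f\equiv0,\qquad U=\{0\},\qquad L=|x|^2\cos(2\pi t/T),
\]
and let $\mu_0=\mu_T$ have a finite first moment and an infinite second moment.
Then $\Ck=0$, while the only feasible curve is constant and has action
$\infty-\infty$. Some integrability condition is thus unavoidable. We discard
from \eqref{eq:kan} and \eqref{eq:bb} the competitors whose integral is
undefined, and use the following condition.
\begin{itemize}
\item[(H)] For every $P\in\PP(\Omega)$ joining $\mu_0$ to $\mu_T$, the positive
or the negative part of $L(t,\omega(t),a(t))$ is integrable for $dt\otimes P$.
\end{itemize}
Condition (H) holds whenever the objective of the relaxed problem of \cite{E} is
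defined on its whole feasible set, because the measures $K$ in Proposition
\ref{prop:feedback} belong to that set. By Gronwall's inequality, (H) also holds
if $\mu_0$ has compact support, or if $\mu_0$ has a finite first moment and
$L\ge-C(1+|x|)$.

\begin{theorem}\label{thm:unb}
\textbf{(Running costs without a lower bound)}
Let Assumptions \ref{as:L} and \ref{as:f} hold with $U$ compact, and let
$\mu_0,\mu_T\in\PP(\Rd)$. Then $\Ck\le\Cb$ in $[-\infty,+\infty]$, with equality
under {\rm(H)}.
\end{theorem}

\begin{proof}
The previous subsection applies to $L_m=\max\{L,-m\}$. The associated costs
$c_m$ decrease to $c$, so $c$ is Borel. For a feasible pair with
$A(\mu,u)<\infty$, Theorem \ref{thm:main} and monotone convergence give
\[
\Ck\le\inf_\gamma\int c_m\,d\gamma
\le\int_I\int L_m(t,x,u(t,x))\,d\mu_t\,dt\ \longrightarrow\ A(\mu,u).
\]

Conversely, assume (H), and let $\gamma$ be a plan with
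$\int c\,d\gamma<\infty$. Write it as a countable convex combination
$\sum_jw_j\gamma_j$ of probability measures concentrated on the sets
$\{j\le|x|<j+1\}$. Trajectories starting in one of these sets stay in a fixed
ball, where $L=L_m$ for some $m$. Apply Proposition \ref{prop:sep} and the bound
$D\le\Ck$ to $L_m$ and the marginals of $\gamma_j$. This gives $P_j$ joining
those marginals, with $\int J\,dP_j\le\int c\,d\gamma_j$.

The measure $P=\sum_jw_jP_j$ joins $\mu_0$ to $\mu_T$. By (H), the integral of
$L$ for $dt\otimes P$ is defined. It therefore equals $\sum_jw_j\int J\,dP_j$,
which is at most $\int c\,d\gamma<\infty$. In particular, the positive part of
$L$ is integrable. As $U$ is bounded, the proof of Proposition
\ref{prop:feedback} applies to $P$, and gives a feasible pair with
$A(\mu,u)\le\int c\,d\gamma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev and P. Lee. Optimal transportation under nonholonomic
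constraints. \emph{Trans. Amer. Math. Soc.} 361 (2009).

\bibitem{AC} L. Ambrosio and G. Crippa. Continuity equations and ODE flows with
non-smooth velocity. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 144 (2014).

\bibitem{BJ} G. Barles and E. R. Jakobsen. On the convergence rate of
approximation schemes for Hamilton--Jacobi--Bellman equations. \emph{M2AN Math.
Model. Numer. Anal.} 36 (2002).

\bibitem{BB} J.-D. Benamou and Y. Brenier. A computational fluid mechanics
solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.} 84
(2000).

\bibitem{B} P. Bernard. Young measures, superposition and transport.
\emph{Indiana Univ. Math. J.} 57 (2008).

\bibitem{BeBu} P. Bernard and B. Buffoni. Optimal mass transportation and Mather
theory. \emph{J. Eur. Math. Soc.} 9 (2007).

\bibitem{Bi} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed.
Wiley, 1999.

\bibitem{BGQ} R. Buckdahn, D. Goreac and M. Quincampoix. Stochastic optimal
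control and linear programming approach. \emph{Appl. Math. Optim.} 63 (2011).

\bibitem{CGP} Y. Chen, T. T. Georgiou and M. Pavon. Optimal transport over a
linear dynamical system. \emph{IEEE Trans. Automat. Control} 62 (2017).

\bibitem{CiGP} G. Citti, M. Galeotti and A. Pinamonti. Benamou--Brenier and
Kantorovich are equivalent on sub-Riemannian manifolds with no abnormal
geodesics. arXiv:2507.20959.

\bibitem{EJM} A. Einav, Y. Jiang and A. R. M\'esz\'aros. On the equivalence
between static and dynamic optimal transport governed by linear control systems.
arXiv:2505.17570.

\bibitem{E} K. Elamvazhuthi. Benamou--Brenier formulation of optimal transport
for nonlinear control systems on $\Rd$. arXiv:2407.16088.

\bibitem{ELLO} K. Elamvazhuthi, S. Liu, W. Li and S. Osher. Dynamical optimal
transport of nonlinear control-affine systems. \emph{J. Comput. Dyn.} 10 (2023).

\bibitem{FR} A. Figalli and L. Rifford. Mass transportation on sub-Riemannian
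manifolds. \emph{Geom. Funct. Anal.} 20 (2010).

\bibitem{FV} W. H. Fleming and D. Vermes. Convex duality approach to the optimal
control of diffusions. \emph{SIAM J. Control Optim.} 27 (1989).

\bibitem{GKP} N. Ghoussoub, Y.-H. Kim and A. Z. Palmer. Optimal transport with
controlled dynamics and free end times. arXiv:1803.10874.

\bibitem{GKO} N. Gigli, K. Kuwada and S. Ohta. Heat flow on Alexandrov spaces.
\emph{Comm. Pure Appl. Math.} 66 (2013).

\bibitem{I} A. D. Ioffe. On lower semicontinuity of integral functionals I.
\emph{SIAM J. Control Optim.} 15 (1977).

\bibitem{K} N. V. Krylov. On the rate of convergence of finite-difference
approximations for Bellman's equations with variable coefficients. \emph{Probab.
Theory Related Fields} 117 (2000).

\bibitem{L} H. Liu. A unified variational framework for optimal transport with
Lagrangian costs. arXiv:2607.15471.

\bibitem{MT} T. Mikami and M. Thieullen. Duality theorem for the stochastic
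optimal control problem. \emph{Stochastic Process. Appl.} 116 (2006).

\bibitem{V} R. Vinter. Convex duality and nonlinear optimal control. \emph{SIAM
J. Control Optim.} 31 (1993).

\bibitem{WR} D. Wu and A. Rantzer. Dynamical unbalanced optimal transport:
duality, reachability, and computation. arXiv:2611.03573.

\end{thebibliography}
\end{document}
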